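# A Short Proof of Cautious Monotonicity for Cumulative Case-Based Reasoning with Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular abstract argumentation for case-based reasoning (AA-CBR$_\succeq$) predicts one of two outcomes from a finite, partially ordered casebase. Paulino-Passos and Toni showed that it is not cautiously monotonic. They also showed that every coherent casebase has a unique "concise" subset, and that predicting from this subset gives a cautiously monotonic, cumulative and rationally monotonic inference relation. We give a short, self-contained proof. A two-player game yields the only two facts about argumentation that are needed. The first turns the fixed-point condition for concision into a definition by recursion, which settles existence and uniqueness together. With the second, cautious monotonicity follows by substitution into that recursion. The recursion also makes sense for incoherent casebases, and the same proof gives the same non-monotonicity properties for them.

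## 1 Introduction

*Case-based reasoning (CBR)* decides a new case by consulting cases already decided. In the approach of Čyras, Satoh, and Toni (2016a), generalised by Cocarascu et al. (2020), cases are arguments in the sense of *abstract argumentation* (Dung 1995). More specific cases attack less specific ones with the opposite outcome, and the prediction depends on whether a default argument survives. We consider the *regular* version of this model, AA-CBR$_\succeq$.

Paulino-Passos and Toni (2020) asked whether this model is *cautiously monotonic* (Makinson 1994), that is, whether recording one of its own predictions preserves all the others. The following example is their counterexample, with a different legal reading.

**Example 1.** By default, a tribunal does not evict a tenant (outcome $-$). It has evicted (outcome $+$) for arrears ($a$), but not when a bank error ($b$) was to blame. It has evicted for causing damage ($c$), but not when the damage was repaired ($r$). Its casebase is
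$$D_0=\{(\{a\},+),\ (\{a,b\},-),\ (\{c\},+),\ (\{c,r\},-)\}.$$
AA-CBR$_\succeq$ predicts $+$ for $\{a,b,c\}$ and $-$ for $\{a,b,c,r\}$. Once the first prediction is recorded as a precedent, the second changes to $+$.

Their main theorem repairs this defect (2020, Corollary 21 and Theorem 23). Every finite *coherent* casebase, one in which no problem has two outcomes, has a unique *concise* subset of "surprising" cases. The classifier cAA-CBR$_\succeq$, which predicts from that subset, satisfies cautious monotonicity, cut, cumulativity and rational monotonicity.

Their proof compares two grounded extensions stage by stage (Lemma 9) and obtains uniqueness from a minimal counterexample (Theorem 16). For existence, it analyses the attacks created by an added case (Lemma 8), introduces two algorithms, and argues their convergence and correctness (Theorems 18–20). The sequel (Paulino-Passos and Toni 2021) extends the classifier to incoherent casebases, and retains both algorithms and the separate uniqueness theorem. We know of no simpler published proof.[^1]

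In this paper we replace this development with one lemma, proved by a game, and one equation. We need no comparison of grounded extensions, no account of how attacks change, no verification of algorithms and no separate argument for uniqueness. The whole argument consists of Lemma 4 and Theorems 8 and 10. It also shows that adding a prediction preserves coherence, which the original statement presupposes.

Several ingredients come from earlier work. The two parts of Lemma 4 are special cases of Lemma 9 and Theorem 7 of Paulino-Passos and Toni (2020), and we prove both afresh. The choice of a minimal attacker, the selection of cases from less to more specific, and the plan of showing that the selected subset survives an added prediction are also theirs. Keeping only misclassified examples goes back to Hart (1968). Games for the grounded extension are standard (Modgil and Caminada 2009), and Čyras, Satoh, and Toni (2016b) use the related dispute trees to explain predictions. Our contribution is the shorter route from these ingredients to the theorem.

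[^1]: The result is also treated in the thesis of Paulino-Passos. Our comparison is with the 2020 paper and the main text of the sequel. We have not examined the sequel's appendix or the body of the thesis.

## 2 Background

### 2.1 Abstract argumentation

An *argumentation framework (AF)* is a set of arguments, here always finite, with a binary relation of *attack* (Dung 1995). Let $G_0$ consist of the unattacked arguments. Let $G_{i+1}$ consist of the arguments each of whose attackers is attacked by a member of $G_i$. The *grounded extension* is $\mathbb G=\bigcup_i G_i$.

This definition can be read as a game. A token starts on an argument $\alpha$. The *opponent* and the *proponent*, in that order, take turns moving it to an attacker of the argument it occupies. The proponent wins if the play ends with the opponent unable to move. The opponent wins all other plays, including infinite ones.

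The clauses defining $G_i$ say precisely that, from $\alpha\in G_i$ and from no other argument, the proponent can force a win within $i$ moves of her own. In a finite AF, the plays of a winning strategy for her have bounded length, by König's lemma. Hence $\alpha\in\mathbb G$ iff the proponent has a winning strategy from $\alpha$.

### 2.2 Non-monotonicity properties

Let $\vdash$ relate sets of premises to sentences. Following Makinson (1994), we consider:

1. *cautious monotonicity*: if $D\vdash p$ and $D\vdash q$, then $D\cup\{p\}\vdash q$;
2. *cut*: if $D\vdash p$ and $D\cup\{p\}\vdash q$, then $D\vdash q$;
3. *cumulativity*: both of the above;
4. *rational monotonicity*: if $D\nvdash\neg p$ and $D\vdash q$, then $D\cup\{p\}\vdash q$.

## 3 Setting up AA-CBR$_\succeq$

We use the model of Paulino-Passos and Toni (2020), with their regularity conditions built into the definitions.

**Definition 2.** Let $(X,\preceq)$ be a partially ordered set of *characterisations* with least element $\delta_C$. Let $Y=\{\delta_o,\bar\delta_o\}$ be the set of *outcomes*, and write $\bar y$ for the outcome other than $y$. A *case* is a pair $\alpha=(\alpha_C,\alpha_o)\in X\times Y$, and we say that it is *at* $\alpha_C$. A *casebase* is a finite set of cases. It is *coherent* if it has at most one case at each characterisation. The *default argument* is $\delta=(\delta_C,\delta_o)$.

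We compare cases by their characterisations. For a casebase $S$, we write $S_{\prec x}=\{\alpha\in S\mid\alpha_C\prec x\}$, and similarly $S_{\preceq x}$.

**Definition 3.** The AF *mined* from a casebase $S$ and $x\in X$ has as arguments the members of $S\cup\{\delta\}$ and the *new case* $(x,?)$. Its attacks are exactly the following, for $\alpha,\beta\in S\cup\{\delta\}$:

- $\alpha$ attacks $\beta$ iff $\alpha_o\neq\beta_o$, $\alpha_C\succeq\beta_C$, and no $\gamma\in S\cup\{\delta\}$ has both $\gamma_o=\alpha_o$ and $\alpha_C\succ\gamma_C\succ\beta_C$;
- $(x,?)$ attacks $\beta$ iff $\beta_C\not\preceq x$, in which case $\beta$ is *irrelevant*.

The *prediction* of AA-CBR$_\succeq$, written $f(S,x)$, is $\delta_o$ if $\delta$ belongs to the grounded extension of this AF, and $\bar\delta_o$ otherwise.

**Two rules for predictions.** The next lemma is all that the main theorem needs from argumentation.

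**Lemma 4.** *Let $S$ be a casebase and $x\in X$.*

1. *If $S$ has no case at $x$, then $f(S,x)=f(S_{\prec x},x)$.*
2. *If $S$ is coherent and $(x,y)\in S$, then $f(S,x)=y$.*

*Proof.* Play the game from $\delta$.

1. A move to an irrelevant case loses, since it can be answered by the unattacked argument $(x,?)$. So, for any $S$, forbidding such moves does not change the winner. The token then stays in $A=S_{\preceq x}\cup\{\delta\}$. Whether one member of $A$ attacks another depends only on those two and the cases between them, which also lie in $A$. Thus $f(S,x)=f(S_{\preceq x},x)$, which gives the claim.

2. Within $A$ every move changes the outcome, so the proponent always moves to outcome $\delta_o$ and the opponent to $\bar\delta_o$. We show that the player who moves to outcome $y$ wins. Suppose that this player must move from $\beta$, so that $\beta_o=\bar y$.

   - If $\beta_C\prec x$, the members of $A$ with outcome $y$ that lie strictly above $\beta$ include $(x,y)$. A minimal one attacks $\beta$, and the player moves there.
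   - If $\beta_C=x$, coherence forces $\beta=\delta$. The player is then the opponent, and moves to $(x,y)$.

   So this player is never stuck, which for the opponent is enough to win. If the player is the proponent, each of her moves goes strictly upwards, and no move in the game goes downwards. As $A$ is finite, the play ends, necessarily with the opponent stuck. ∎

The proof does not assume that the AF is acyclic. This matters because a coherent casebase may contain $(\delta_C,\bar\delta_o)$, which both attacks and is attacked by $\delta$.

## 4 Non-monotonicity properties of classifiers

A *classifier* $\mathbb C$ maps a casebase and a characterisation to an outcome.

**Definition 5** (Paulino-Passos and Toni 2020). The *inference relation* of $\mathbb C$ is given by $D\vdash_{\mathbb C}(x,y)$ iff $\mathbb C(D,x)=y$, and $D\vdash_{\mathbb C}\neg(x,y)$ iff $\mathbb C(D,x)\neq y$.

Sets of premises are casebases, so the added premise $p$ in Section 2.2 is always a case. All four properties then follow from the single condition
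$$\mathbb C(D,x)=y\quad\Longrightarrow\quad \mathbb C(D\cup\{(x,y)\},\cdot)=\mathbb C(D,\cdot).\tag{1}$$
Indeed, (1) says that $D$ and $D\cup\{p\}$ have the same consequences whenever $D\vdash_{\mathbb C}p$, which gives cautious monotonicity and cut. It gives rational monotonicity too, because $D\nvdash_{\mathbb C}\neg p$ means the same as $D\vdash_{\mathbb C}p$.

## 5 Failure of cautious monotonicity in AA-CBR$_\succeq$

For completeness, we check Example 1 using the game. The main theorem does not depend on this section.

**Theorem 6** (Paulino-Passos and Toni 2020). *In general, $\vdash_f$ is not cautiously monotonic.*

*Proof.* Order the subsets of $\{a,b,c,r\}$ by inclusion, let $\delta=(\varnothing,-)$, and take the casebase $D_0$. For the new case $\{a,b,c\}$, the opponent wins by moving to $(\{c\},+)$, so the prediction is $+$. For $\{a,b,c,r\}$, both opening moves have unattacked replies, so the prediction is $-$.

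After $(\{a,b,c\},+)$ is added, the opponent wins the second game too. He opens with $(\{a\},+)$ and answers the forced reply $(\{a,b\},-)$ with the added case. ∎

## 6 Cumulativity of cAA-CBR$_\succeq$

**Preliminaries.** The repaired classifier keeps just the cases that the other retained cases get wrong.

**Definition 7** (Paulino-Passos and Toni 2020). A case $(x,y)$ is *surprising* w.r.t. a casebase $C$ if $f(C\setminus\{(x,y)\},x)\neq y$. A subset $C\subseteq D$ is *concise* w.r.t. $D$ if it consists of exactly those cases of $D$ that are surprising w.r.t. $C$.

**Existence and uniqueness of concise subsets.** Definition 7 is circular, as it tests each case against all the rest of $C$. Testing it against only the part of $C$ strictly below it removes the circularity.

**Theorem 8.** *For every casebase $D$, the equation*
$$C=\{(x,y)\in D\mid f(C_{\prec x},x)\neq y\}\tag{2}$$
*has exactly one solution $C=\kappa(D)$, and this solution is coherent. If $D$ is coherent, then $\kappa(D)$ is its unique concise subset.*

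*Proof.* List $D$ so that every case comes after those strictly below it. Equation (2) decides whether each case belongs to $C$ from the decisions about earlier cases. It is therefore a definition by recursion, and has exactly one solution. The solution is coherent because only one outcome differs from $f(C_{\prec x},x)$.

Now let $D$ be coherent, and take any $C\subseteq D$ and $(x,y)\in D$. Then $C\setminus\{(x,y)\}$ has no case at $x$, so Lemma 4.1 gives
$$f(C\setminus\{(x,y)\},x)=f(C_{\prec x},x).$$
Hence $C$ is concise iff it satisfies (2). ∎

The recursion also computes $\kappa(D)$, using one prediction for each case of $D$.

**The cumulative classifier.** We can now state and prove the main theorem.

**Definition 9.** For a casebase $D$ and $x\in X$, let cAA-CBR$_\succeq(D,x)=f(\kappa(D),x)$.

By Theorem 8, on coherent casebases this is the classifier of Paulino-Passos and Toni (2020).

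**Theorem 10.** *The inference relation of cAA-CBR$_\succeq$ satisfies cautious monotonicity, cut, cumulativity and rational monotonicity. Adding an inferred case to a coherent casebase leaves it coherent, so the same holds when only coherent casebases are admitted.*

*Proof.* Let $C=\kappa(D)$ and $f(C,x)=y$. We verify (1) and the claim about coherence. Both are trivial if $(x,y)\in D$, so assume otherwise.

Then $(x,y)\notin C$. Since $C$ is coherent, Lemma 4.2 gives $(x,\bar y)\notin C$ as well. So, by Lemma 4.1,
$$f(C_{\prec x},x)=f(C,x)=y.$$
Thus $(x,y)$ fails the test in (2), and $C$ still solves (2) when $(x,y)$ is added to $D$. Hence $\kappa(D\cup\{(x,y)\})=\kappa(D)$, which gives (1).

Finally, $(x,\bar y)$ passes the test in (2) but is not in $C$, so it is not in $D$. Adding $(x,y)$ therefore preserves coherence. ∎

**Example 11** (Example 1 continued). Apply (2) to $D_0\cup\{(\{a,b,c\},+)\}$. The cases at $\{a\}$ and $\{c\}$ contradict the default and are kept. Those at $\{a,b\}$ and $\{c,r\}$ contradict the prediction $+$ from below and are also kept. The retained cases below $\{a,b,c\}$ already predict $+$, so the added case is dropped. The prediction for $\{a,b,c,r\}$ remains $-$.

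**Incoherent casebases.** For an arbitrary casebase, Paulino-Passos and Toni (2021, Definition 16) predict from a subset selected in rounds. Each round takes the minimal unprocessed cases and keeps those that AA-CBR$_\succeq$ mispredicts from the cases kept in earlier rounds.

When $(x,y)$ is tested, all cases strictly below $x$ have been processed, and no case at $x$ has yet been kept. By Lemma 4.1, the test is the one in (2), so the selected subset is $\kappa(D)$. Theorem 10 therefore covers this extension too. We neither use nor verify their subroutine for updating the mined AF between rounds.

## 7 Conclusion

We have reproved that finite coherent casebases have unique concise subsets under regular AA-CBR, and that cAA-CBR$_\succeq$ is cumulative and rationally monotonic. With Definition 9, the latter properties hold for all finite casebases. The reason is that concision is a recursion along the specificity order, and this recursion passes over any added case that was already predicted.

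Argumentation enters the proof only through Lemma 4. Theorems 8 and 10 therefore hold with $f$ replaced by any two-outcome classifier that obeys the two rules of that lemma.

## References

Cocarascu, O.; Stylianou, A.; Čyras, K.; and Toni, F. 2020. Data-empowered argumentation for dialectically explainable predictions. In *ECAI 2020*, 2449–2456.

Čyras, K.; Satoh, K.; and Toni, F. 2016a. Abstract argumentation for case-based reasoning. In *KR 2016*.

Čyras, K.; Satoh, K.; and Toni, F. 2016b. Explanation for case-based reasoning via abstract argumentation. In *COMMA 2016*.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2):321–357.

Hart, P. E. 1968. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory* 14(3):515–516.

Makinson, D. 1994. General patterns in nonmonotonic reasoning. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, volume 3. Oxford University Press.

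Modgil, S., and Caminada, M. 2009. Proof theories and algorithms for abstract argumentation frameworks. In *Argumentation in Artificial Intelligence*. Springer.

Paulino-Passos, G. *Non-monotonicity in case-based reasoning and explanations with applications to legal reasoning*. PhD thesis, Imperial College London. Handle 10044/1/109331.

Paulino-Passos, G., and Toni, F. 2020. Cautious monotonicity in case-based reasoning with abstract argumentation. arXiv:2007.05284.

Paulino-Passos, G., and Toni, F. 2021. Monotonicity and noise-tolerance in case-based reasoning with abstract argumentation. In *KR 2021*, 508–518. Version with appendix: arXiv:2107.06413.
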